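# Unbiased Shrinkage and Statistical Curvature

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

**Abstract.** Bias-corrected maximum likelihood is the classical standard of higher-order efficiency. I show that it can be dominated in estimating a single parameter without undoing the bias correction, and I determine exactly when. In a smooth parametric model, I consider all estimators of a scalar target with negligible bias. Up to a known constant, their attainable risks at order $n^{-2}$ are exactly those of a Normal-means problem whose loss matrix is a statistical curvature. Maximum likelihood is dominated at this order if and only if that matrix has rank at least three at some parameter value. I construct the dominating estimator from a leave-two-out James–Stein first step, and characterize the submodels along which a gain is possible. Examples include regression adjustment in randomized trials, logit with a known covariate distribution, and empirical likelihood for discrete data.

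## Introduction

A researcher who fits a model with many parameters often reports only one of them. Spiess (2017) shows that she can still gain from shrinkage. In a Normal regression with randomized treatment and at least three Normal controls, James–Stein shrinkage of the control coefficients lowers the variance of the estimated treatment effect and leaves it unbiased. What property of a model makes this possible, and can an unbiased estimator improve in any other way? I answer both questions for every smooth parametric model. The answers concern the $n^{-2}$ term of the mean-squared error, which is where the gain in the regression example appears.

The deciding property is the rank of a matrix $\Phi$, a version of the curvature of Efron (1975). My results cover *nearly unbiased* estimators, a class that contains every estimator with bias $O(n^{-2})$ and imposes no smoothness or regularity. First, no such estimator does better than a two-step estimator whose first step estimates a Normal mean under loss $\|\cdot\|_\Phi^2$, and every first step with finite risk can be implemented. Second, if $\Phi$ has rank at least three, an explicit estimator with bias $O(n^{-2})$ dominates bias-corrected maximum likelihood. Third, this rank condition is necessary, and a refinement of it identifies the submodels along which one can gain.

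Bias-corrected maximum likelihood is known to be optimal at this order among estimators with regular stochastic expansions (Rao, 1962; Ghosh and Subramanyam, 1974; Efron, 1975; Pfanzagl and Wefelmeyer, 1978; Amari, 1985). Bickel, Götze and van Zwet (1985) give a Bayesian analysis, Newey and Smith (2004) extend the result to empirical likelihood, and Hahn et al. (2024) extend it across methods of bias correction. Hirukawa, Taniguchi and Hallin (2026) develop a convolution theorem for second-order regular estimators. I show that without regularity the classical optimality survives as minimaxity but can fail as admissibility, in parallel with the first-order theory of Hájek (1972).

Stein effects for a single parameter have been found in particular models: for a coordinate of a location vector (Berger, 1976b; Brown, 1979), and in random-design regression by Brown (1990) and Spiess (2017), following Baranchik (1973). The general shrinkage results of Hansen (2016) need a target of dimension at least three and introduce bias. The second-order admissibility theory of Ghosh and Sinha (1981) and DasGupta and Ghosh (1983) obtains gains by changing the bias at order $1/n$. Here the target is scalar and that bias remains zero.

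Section 1 defines the model and the curvature matrix. Section 2 reduces nearly unbiased estimation to a Normal-means problem. Section 3 proves the rank criterion, and Section 4 computes the rank in examples.

## 1 Likelihood Setup

The observations $X_1,\dots,X_n$ are iid with density $p_\theta$ relative to a $\sigma$-finite measure $\nu$. The parameter lies in a bounded, open, convex set $\Theta\subset\mathbb R^d$, and the target is a scalar $\beta(\theta)$. I maintain the following assumption throughout.

**Assumption 1** (Smooth model). *On an open set $\Theta^+$ containing the closure $\bar\Theta$:*

1. *$p_\theta(x)>0$, the functions $\ell_\theta(x)=\log p_\theta(x)$ and $\beta(\theta)$ are infinitely differentiable in $\theta$, and $\nabla\beta\ne0$.*
2. *$\int M_j^q\sup_\theta p_\theta\,d\nu<\infty$ for all $j,q\geq0$, where $M_j(x)=\max_{|\alpha|\le j}\sup_\theta|\partial^\alpha\ell_\theta(x)|$.*
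3. *Distinct parameters give distinct distributions, and the Fisher information is nonsingular.*

Dots denote derivatives in $\theta$. Write $s_\theta=\dot\ell_\theta$ for the score, $V$ for the inverse information, and $z_\theta=Vs_\theta$. The efficient influence function is $\varphi_\theta=\nabla\beta'z_\theta$, with variance $v=\nabla\beta'V\nabla\beta>0$. Regress its gradient on a constant and the score:
$$
\dot\varphi_\theta=-\nabla\beta+Bz_\theta+a_\theta,\qquad B=E_\theta[\dot\varphi_\theta s_\theta'],\qquad E_\theta[a_\theta]=0,\quad E_\theta[a_\theta s_\theta']=0. \tag{1}
$$
The intercept follows by differentiating $\int\varphi_\theta p_\theta\,d\nu=0$. The **curvature matrix** is the residual covariance
$$
\Phi=E_\theta[a_\theta a_\theta'].
$$
Equivalently, $a_\theta$ is the residual of $\ddot\ell_\theta V\nabla\beta$ in the same regression. The rank of $\Phi$ does not depend on the parametrization. For $d=1$, $\Phi V/v$ is Efron's squared curvature.

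Differentiating $\int\varphi_\theta\dot p_\theta\,d\nu=\nabla\beta$ gives $B=\nabla^2\beta-\int\varphi_\theta\ddot p_\theta\,d\nu$, so $B$ is symmetric. Differentiating $\int\varphi_\theta p_\theta\,d\nu=0$ twice then gives
$$
\nabla^2\beta+E_\theta[\ddot\varphi_\theta]=-B. \tag{2}
$$

An estimator $\hat\beta$ is a sequence indexed by $n$. Its bias and its **second-order risk** are
$$
b_n(\theta)=E_\theta[\hat\beta]-\beta(\theta),\qquad \rho_n(\theta)=n^2\Big(E_\theta[(\hat\beta-\beta(\theta))^2]-\frac{v(\theta)}n\Big).
$$
I call $\hat\beta$ **nearly unbiased** if for every compact $K\subset\Theta$ there is $\zeta>0$ with $\sup_K|b_n|=O(n^{-3/2-\zeta})$.

The exponent $3/2$ marks the point at which bias starts to buy second-order risk. For $X_i\sim\mathcal N(\beta,1)$, the estimator $\bar X-n^{-3/2}\tanh(\sqrt n\bar X)$ has $\rho_n=-2E[\operatorname{sech}^2(\sqrt n\bar X)]+O(1/n)$, although there is no nuisance parameter.

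I write $\|u\|_\Phi^2=u'\Phi u$ and use $C$ for constants that may change between lines. For random $\xi_n$, the statement $\xi_n=O(c_n)$ means that $(E_\theta|\xi_n|^q)^{1/q}\le C_{q,K}\,c_n$ on $K$, for every finite $q$ and every compact $K\subset\Theta$. The bound $c_n$ may depend on $\theta$. Such bounds multiply, by Hölder's inequality.

Centered sample means and U-statistics of variables with uniformly bounded moments of every order are $O(n^{-1/2})$. Suppose that $f_t(x)$ and its $t$-derivatives are bounded by polynomials in the $M_j(x)$. Then Sobolev's inequality in $t$ also gives
$$
\sup_{t\in\bar\Theta}\Big|\frac1n\sum_if_t(X_i)-E_\theta[f_t]\Big|=O(n^{-1/2}). \tag{3}
$$

## 2 Reduction to a Normal-Means Problem

### 2.1 A canonical form for the estimation error

For any estimator and any $t\in\bar\Theta$, define the remainder
$$
R_n(t)=n(\hat\beta-\beta(t))-\sum_i\varphi_t(X_i).
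$$
Also let $Z_n=n^{-1/2}\sum_iz_\theta(X_i)$ and $A_n=n^{-1/2}\sum_ia_\theta(X_i)$. These vectors are uncorrelated, with covariances $V$ and $\Phi$.

The difference of two remainders does not involve the estimator. Taylor's theorem, (1) and (2) give, whenever $\theta+u/\sqrt n\in\bar\Theta$,
$$
R_n(\theta+u/\sqrt n)=R_n(\theta)-u'(BZ_n+A_n)+\tfrac12u'Bu+e_n(u), \tag{4}
$$
where $\sup_u|e_n(u)|/(1+|u|^3)=O(n^{-1/2})$.

Next I relate the remainder to risk. A derivative of order $j\geq1$ of the joint density equals that density times a mean-zero factor $S_j$. This factor is a sum of products of terms $\sum_i\partial^\alpha\ell_\theta(X_i)$ whose orders add up to $j$. Terms of order one are $O(n^{1/2})$ and the others are $O(n)$, so $S_j=O(n^{j/2})$.

If $E_\theta[\hat\beta^2]$ is locally bounded, then so is $E_\theta|\hat\beta S_j|$ for every $j$. By Fubini's theorem, $E_\theta[\hat\beta]$ can then be differentiated under the integral any number of times. In particular, $E_\theta[R_n(\theta)\sum_i\varphi_\theta(X_i)]=n\nabla\beta'V\nabla b_n$. Expanding the squared error yields the exact identity
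$$
\rho_n(\theta)=E_\theta[R_n(\theta)^2]+2n\,\nabla\beta'V\nabla b_n(\theta). \tag{5}
$$

**Lemma 1** (Risk as a squared remainder). *Let $\hat\beta$ be nearly unbiased and let $\theta_n$ stay in a compact subset of $\Theta$. If the mean-squared error is at most $C/n$ on the ball of radius $n^{-1/2}$ around $\theta_n$, then*
$$\rho_n(\theta_n)=E_{\theta_n}[R_n(\theta_n)^2]+o(1).$$

*Proof.* For a unit vector $e$, put $f(\tau)=b_n(\theta_n+\tau e)$. The $j$th derivative of $E_\theta[\hat\beta]$ is $E_\theta[(\hat\beta-\beta)S_j]$, so $|f^{(j)}|\le C_jn^{(j-1)/2}$ inside the ball.

Choose constants $c_0,\dots,c_{j-1}$ such that $P'(0)=\sum_lc_lP(l)$ for all polynomials $P$ of degree below $j$. Applying this to the Taylor polynomial of $f$ with step $\tau$ gives
$$
|f'(0)|\le C\big(\tau^{-1}\sup|f|+\tau^{j-1}\sup|f^{(j)}|\big).
$$
At $\tau=n^{-(1+\zeta)/2}$, the right side is $O(n^{-1-\zeta/2}+n^{-\zeta(j-1)/2})$. For $j>1+2/\zeta$ this is $o(1/n)$, and the claim follows from (5). ∎

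### 2.2 The maximum-likelihood benchmark

Let $\hat\theta$ be a measurable maximizer of the likelihood over $\bar\Theta$. Let $\hat\theta_{ij}$ be the maximizer with observations $i$ and $j$ left out. The bias-corrected estimator is
$$
\hat\beta^{\rm ML}=\beta(\hat\theta)-\frac1{2n}\operatorname{tr}\big(B(\hat\theta)V(\hat\theta)\big).
$$
Put $\rho_0=\frac12\operatorname{tr}((BV)^2)$. The risk formula in the next lemma is classical (Efron, 1975; Amari, 1985). I derive it along with the expansions needed later.

**Lemma 2** (Properties of maximum likelihood). *With $z_i=z_\theta(X_i)$,*
$$
\sqrt n(\hat\theta-\theta)=Z_n+O(n^{-1/2}),\qquad \hat\theta_{ij}-\hat\theta=-\frac{z_i+z_j}n+O(n^{-3/2}). \tag{6}
$$
*The estimator $\hat\beta^{\rm ML}$ has bias $O(n^{-2})$ and remainder*
$$
R_n^{\rm ML}(\theta)=\tfrac12\big(Z_n'BZ_n-\operatorname{tr}(BV)\big)+Z_n'A_n+O(n^{-1/2}). \tag{7}
$$
*Its second-order risk $\rho_n^{\rm ML}$ converges to $\rho_0+\operatorname{tr}(\Phi V)$ uniformly on compact sets.*

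*Proof.* For $\theta\in K$ and $t\in\bar\Theta$, identification, nonsingular information and compactness give $E_\theta[\ell_\theta-\ell_t]\ge|t-\theta|^2/C$. Since $\hat\theta$ maximizes the likelihood,
$$
|\hat\theta-\theta|^2\le C|\hat\theta-\theta|\sup_t\Big|\frac1n\sum_is_t(X_i)-E_\theta[s_t]\Big|.
$$
By (3), $\hat\theta-\theta=O(n^{-1/2})$. The probability that $\hat\theta$ lies on the boundary therefore vanishes faster than any power of $n$, and $\sum_is_{\hat\theta}(X_i)=O(n^{-q})$ for every $q$. The same holds in the leave-two-out samples.

Expand the score equation to third order around $\theta$ and solve by repeated substitution. For any smooth $f$, this gives
$$f(\hat\theta)-f(\theta)=P_1+P_2+P_3+O(n^{-2}),\qquad P_1=\nabla f'Z_n/\sqrt n.$$
Here $P_l$ is a homogeneous polynomial of degree $l$ in centered sample means of derivatives of $\ell_\theta$, with coefficients smooth in $\theta$. This proves the first part of (6). The expectation of $P_2$ is $c_f(\theta)/n$ for a smooth $c_f$, and that of $P_3$ is $O(n^{-2})$. Hence $E_\theta[f(\hat\theta)]=f+c_f/n+O(n^{-2})$.

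For $\Delta=\hat\theta_{ij}-\hat\theta$, subtracting the two score equations gives
$$
-\big(V^{-1}+O(n^{-1/2})\big)\Delta=\frac{s_\theta(X_i)+s_\theta(X_j)}n+O(n^{-3/2}).
$$
Inserting $\Delta=O(n^{-1/2})$ shows that $\Delta=O(1/n)$. Inserting this bound proves the second part of (6).

For the uncorrected estimator $\beta(\hat\theta)$, the remainder at $t=\hat\theta$ is $O(n^{-q})$. Applying (4) with $u=\sqrt n(\hat\theta-\theta)$ shows that its remainder at $\theta$ is $\frac12Z_n'BZ_n+Z_n'A_n+O(n^{-1/2})$. Taking expectations identifies $c_\beta=\frac12\operatorname{tr}(BV)$. This gives the bias bound and (7).

Finally, apply Lemma 1 and the central limit theorem along any convergent sequence $\theta_n$ in $K$. All moments are bounded. In the limit, the two terms in (7) are uncorrelated, with second moments $\rho_0$ and $\operatorname{tr}(\Phi V)$. ∎

### 2.3 A two-step estimator

In (7), the estimation error $Z_n$ multiplies the asymptotically ancillary statistic $A_n$. I now replace that error by the error of a different first-step estimator of $\theta$, while keeping the bias at $O(n^{-2})$.

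Let $\kappa:\Theta^+\to\mathbb R^r$ be smooth, with $r\times d$ Jacobian $D$. Let $g:\Theta^+\times\mathbb R^r\to\mathbb R^d$ be smooth. Suppose that $g(\theta,w)$ and its partial derivatives up to order three are bounded by $C/(1+|w|)$ for $\theta\in\bar\Theta$. Write
$$g_n(t)=g(t,\sqrt n\,\kappa(t)).$$
The first step moves an estimate $t$ to $t+g_n(t)/\sqrt n$, for example toward the submodel $\kappa=0$.

For the second step, define the vector-valued kernel
$$
\bar a_t(x,y)=a_t(x)-\tfrac12H_t[z_t(x),z_t(y)],\qquad H_t[u_1,u_2]=\int a_t\,(u_1'\ddot p_tu_2)\,d\nu .
$$
This pairwise correction borrows from the higher-order influence functions of Robins et al. (2008). Expanding $p_\theta$ around $t$ and using (1) gives
$$
E_\theta[a_t]=\tfrac12H_t[\theta-t,\theta-t]+O(|\theta-t|^3),\qquad E_\theta[z_t]=\theta-t+O(|\theta-t|^2).
$$
The smooth function $\mu(t,\theta)=E_\theta[\bar a_t(X_1,X_2)]$ therefore satisfies
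$$
|\mu(t,\theta)|\le C|\theta-t|^3,\qquad|\nabla_\theta\mu(t,\theta)|\le C|\theta-t|^2. \tag{8}
$$
The two-step estimator is
$$
\hat\beta^g=\hat\beta^{\rm ML}+\frac{U_n}n,\qquad U_n=\frac{\sqrt n}{n(n-1)}\sum_{i\ne j}\bar a_{\hat\theta_{ij}}(X_i,X_j)'g_n(\hat\theta_{ij}). \tag{9}
$$

**Lemma 3** (Bias and risk of the two-step estimator). *The estimator $\hat\beta^g$ has bias $O(n^{-2})$. Let $\omega=1/(1+\sqrt n|\kappa(\theta)|)$, $G(z)=g(\theta,\sqrt n\kappa(\theta)+Dz)$ and $Z\sim\mathcal N(0,V)$. Uniformly on compact sets,*
$$
\rho_n^g(\theta)-\rho_n^{\rm ML}(\theta)=E\big[\|Z+G(Z)\|_\Phi^2-\|Z\|_\Phi^2\big]+O(n^{-1/2}\omega). \tag{10}
$$

*Proof.* The inequality $(1+|w+u|)^{-1}\le(1+|u|)/(1+|w|)$ gives
$$
|\partial^\alpha g_n(t)|\le Cn^{|\alpha|/2}\,\omega\,(1+\sqrt n|t-\theta|),\qquad|\alpha|\le2 .
$$
These derivatives are thus $O(n^{|\alpha|/2}\omega)$ uniformly on the segment from $\hat\theta$ to $\hat\theta_{ij}$.

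*Bias.* Since $\hat\theta_{12}$ is independent of $(X_1,X_2)$,
$$E_\theta[U_n]=\sqrt n\,E_\theta[\mu(\hat\theta_{12},\theta)'g_n(\hat\theta_{12})].$$
A derivative in $\theta$ either falls on $\mu$ or introduces a score factor of size $O(\sqrt n)$. By (8),
$$
E_\theta[U_n]=O(\omega/n),\qquad\nabla E_\theta[U_n]=O(n^{-1/2}\omega). \tag{11}
$$
Together with Lemma 2, this proves the bias bound.

*Expansion.* Expand the $(i,j)$ summand of (9) around $\hat\theta$. By (6), it equals
$$
\bar a_{\hat\theta}(X_i,X_j)'g_n(\hat\theta)-\frac1n\bar a_\theta(X_i,X_j)'\dot g_n(\hat\theta)(z_i+z_j)+O(\omega/n).
$$
The matrix $\bar a_\theta(X_i,X_j)(z_i+z_j)'$ has mean zero, by (1) and independence. Its average over pairs is $O(n^{-1/2})$, so the middle term averages to $O(\omega/n)$.

For the first term, $E_\theta[\dot a_\theta]=-E_\theta[a_\theta s_\theta']=0$ implies that $n^{-1}\sum_ia_{\hat\theta}(X_i)=A_n/\sqrt n+O(1/n)$. The average of $H_{\hat\theta}[z_{\hat\theta}(X_i),z_{\hat\theta}(X_j)]$ over $i\neq j$ is $O(1/n)$, because $\sum_iz_{\hat\theta}(X_i)=O(n^{-q})$. Also, (6) gives $g_n(\hat\theta)=G(Z_n)+O(n^{-1/2}\omega)$. Hence
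$$
U_n=A_n'G(Z_n)+O(n^{-1/2}\omega). \tag{12}
$$

*Risk.* The remainder of $\hat\beta^g$ is $R_n^{\rm ML}+U_n$. By (5), (7), (11) and (12), the left side of (10) is $E_\theta[F(Z_n,A_n)]+O(n^{-1/2}\omega)$, where
$$
F(z,a)=\big(z'Bz-\operatorname{tr}(BV)+2z'a\big)\,a'G(z)+(a'G(z))^2 .
$$
The third derivatives of $F$ are bounded by $C\omega(1+|z|+|a|)^C$. Replace the $n$ summands of $(Z_n,A_n)$ one at a time by Normal vectors with the same covariance, as in Lindeberg's proof of the central limit theorem. Each replacement changes the expectation by $O(n^{-3/2}\omega)$. At the end, $A\sim\mathcal N(0,\Phi)$ is independent of $Z$, and $E[F(Z,A)]=E[2Z'\Phi G(Z)+\|G(Z)\|_\Phi^2]$. ∎

### 2.4 From two-step estimators to all estimators

Lemma 1 of Spiess (2017) expresses the risk of his two-step estimators as a constant plus a weighted loss in the nuisance parameter. The next theorem gives such a formula in every smooth model. It also shows that no other nearly unbiased estimator does better.

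**Theorem 1** (Equivalence with a Normal-means problem). *Fix $\theta_*\in\Theta$ and evaluate $B,V,\Phi,\rho_0$ there. For measurable $\delta:\mathbb R^d\to\mathbb R^d$, let*
$$
\mathcal R(\delta,h)=E\|\delta(Z)-h\|_\Phi^2,\qquad Z\sim\mathcal N(h,V).
$$

*(a) Let $\hat\beta$ be nearly unbiased and $\theta_n\to\theta_*$. Suppose that, along some subsequence, $\limsup_n\sup_{|h|\le L}\rho_n(\theta_n+h/\sqrt n)<\infty$ for every $L$. Then there are a rule $\delta$ and a further subsequence along which*
$$
\liminf_n\rho_n(\theta_n+h_n/\sqrt n)\ge\rho_0+\mathcal R(\delta,h)\qquad\text{whenever }h_n\to h .
$$

*(b) If $\mathcal R(\delta,h)<\infty$ for all $h$, then some nearly unbiased estimator satisfies $\rho_n(\theta_*+h/\sqrt n)\to\rho_0+\mathcal R(\delta,h)$ uniformly on bounded sets of $h$.*

*Proof.* (a) Define $Z_n$ and $A_n$ at $\theta_n$. By Lemma 1, $R_n(\theta_n)$ has bounded second moment under $\theta_n$. Along a further subsequence, $(R_n(\theta_n),Z_n,A_n)$ therefore converges in distribution to some $(R,Z,A)$ with law $Q_0$. By the central limit theorem, $Z\sim\mathcal N(0,V)$ and $A\sim\mathcal N(0,\Phi)$ are independent.

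Let $h_n\to h$ and $t_n=\theta_n+h_n/\sqrt n$. By Taylor's theorem, the log-likelihood ratio of $t_n$ to $\theta_n$ is $h'V^{-1}Z_n-\frac12h'V^{-1}h+o_P(1)$. Its limiting exponential has mean one, which gives contiguity. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the triple converges under $t_n$ to the law
$$
dQ_h=\exp\big(h'V^{-1}Z-\tfrac12h'V^{-1}h\big)\,dQ_0 .
$$
Under $Q_h$, $Z\sim\mathcal N(h,V)$, and the conditional law of $(R,A)$ given $Z$ does not depend on $h$. In particular, $A\mid Z\sim\mathcal N(0,\Phi)$.

By (4) and contiguity, $R_n(t_n)$ converges in distribution under $t_n$ to
$$
R_h=R-h'(BZ+A)+\tfrac12h'Bh .
$$
By Lemma 1 and Fatou's lemma, $E_h[R_h^2]\le\liminf_n\rho_n(t_n)<\infty$. The bounded second moments also give uniform integrability, so $E_h[R_h]=\lim_n nb_n(t_n)=0$. Thus $E_h[R]=\frac12h'Bh$ for every $h$. Completeness of the Normal location family forces
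$$
E[R\mid Z]=\tfrac12\big(Z'BZ-\operatorname{tr}(BV)\big).
$$

Now let $\delta(Z)=\Phi^+E[AR\mid Z]$, where $\Phi^+$ is the Moore–Penrose inverse. This is the coefficient in the regression of $R$ on $A$ conditional on $Z$, and it does not depend on $h$. We can write
$$
R_h=\tfrac12\big((Z-h)'B(Z-h)-\operatorname{tr}(BV)\big)+A'(\delta(Z)-h)+R_\perp ,
$$
where $R_\perp$ is orthogonal to $1$ and $A$ given $Z$. The three terms are orthogonal. The first two have second moments $\rho_0$ and $\mathcal R(\delta,h)$, which proves (a).

(b) Put $g(z)=\Phi^+\Phi(\delta(z)-z)$. Then $z+g(z)$ has the same risk as $\delta$, and $g$ is square-integrable under every $\mathcal N(h,V)$.

For $|h|\le m$, these Normal densities are bounded by a multiple of a finite sum of them, since $h\mapsto\exp(h'V^{-1}z)$ is convex. There is thus a smooth, compactly supported $g^{(m)}$ such that $z+g^{(m)}(z)$ has risk within $1/m$ of $\mathcal R(\delta,h)$ for all $|h|\le m$.

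Apply Lemmas 2 and 3 with $\kappa(\theta)=\theta-\theta_*$ and first step $g^{(m)}$. The resulting estimator attains $\rho_0$ plus the risk of $z+g^{(m)}(z)$ in the limit, uniformly for $|h|\le m$. Its bias is at most $C_mn^{-2}$ on $\{\theta\in\Theta:\operatorname{dist}(\theta,\partial\Theta)\geq1/m\}$. Let $m=m(n)\to\infty$ so slowly that $C_m\le n^{1/4}$ and the convergence error is at most $1/m$. The bias is then $O(n^{-7/4})$ on compact sets, and the risk converges as claimed. ∎

Unbiasedness thus fixes the component $\rho_0$ of the risk and places no restriction on the first step. Maximum likelihood corresponds to $\delta(Z)=Z$, the posterior mean under a flat prior. Its classical optimality extends to all nearly unbiased estimators in the following form.

**Corollary 1** (Second-order efficiency as minimaxity). *For every nearly unbiased estimator and every $\theta\in\Theta$,*
$$
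\lim_{L\to\infty}\liminf_n\sup_{|h|\le L}\rho_n(\theta+h/\sqrt n)\ge\rho_0+\operatorname{tr}(\Phi V).
$$

*Proof.* Suppose the left side is below a number $\bar\rho$. Choose $n_L\uparrow\infty$ such that the supremum over $|h|\le L$ is at most $\bar\rho$ at $n=n_L$. Theorem 1(a) gives a rule with $\rho_0+\sup_h\mathcal R(\delta,h)\le\bar\rho$. The minimax risk in the Normal problem is $\operatorname{tr}(\Phi V)$. ∎

## 3 Dominance and the Rank of the Curvature

I call an estimator **as good as** $\hat\beta^{\rm ML}$ if $\limsup_n\sup_K(\rho_n-\rho_n^{\rm ML})\le0$ for every compact $K\subset\Theta$. It **improves on** $\hat\beta^{\rm ML}$ over a set $S$ if $\limsup_n\sup_S(\rho_n-\rho_n^{\rm ML})<0$.

For a submodel $\kappa(\theta)=0$, the relevant part of the curvature is the $r\times r$ matrix
$$
N=DV\Phi VD'.
$$

### 3.1 A dominating estimator

Suppose that $r\ge3$ and that $N$ is nonsingular on a compact set $K\subset\Theta$. Take a smooth cutoff $\chi$ with values in $[0,1]$ that equals one on $K$ and has compact support in $\{\theta\in\Theta:\det N\ne0\}$. For $\varepsilon>0$ and $0<c<2(r-2)$, let
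$$
g(\theta,w)=-c\,\chi(\theta)\,\frac{VD'N^{-1}w}{\varepsilon+w'N^{-1}w}. \tag{13}
$$
This is the shrinkage of James and Stein (1961), adapted to a general loss matrix along the lines of Berger (1976a). For $\lambda\ge0$, define $\hat\beta^{\rm JS}=(1-\lambda/n^2)\hat\beta^g$.

**Theorem 2** (Dominance over bias-corrected maximum likelihood). *The estimator $\hat\beta^{\rm JS}$ has bias $O(n^{-2})$ and is as good as $\hat\beta^{\rm ML}$. If $\lambda$ is large enough, there are $c_1>0$ and $n_0$ such that, for all $n\ge n_0$ and all $\theta\in K$,*
$$
E_\theta[(\hat\beta^{\rm JS}-\beta)^2]\le E_\theta[(\hat\beta^{\rm ML}-\beta)^2]-\frac{c_1}{n^2\,(1+n|\kappa(\theta)|^2)}. \tag{14}
$$
*For $\lambda=0$, (14) holds on the intersection of $K$ with a fixed neighborhood of the submodel.*

*Proof.* The function (13) meets the conditions of Lemma 3. Write $\Gamma$ for the expectation in (10). It vanishes where $\chi=0$. Elsewhere put $\tilde c=c\chi(\theta)$, $W=\sqrt n\kappa+DZ$ and $Q=W'N^{-1}W$. Let $J$ be the Jacobian of $w/(\varepsilon+w'N^{-1}w)$ at $W$.

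Gaussian integration by parts (Stein, 1981) gives
$$
E[Z'\Phi G(Z)]=-\tilde c\,E\operatorname{tr}(\Phi VD'N^{-1}JDV)=-\tilde c\,E\operatorname{tr}J .
$$
We have $\operatorname{tr}J=r/(\varepsilon+Q)-2Q/(\varepsilon+Q)^2$ and $\|G(Z)\|_\Phi^2=\tilde c^2Q/(\varepsilon+Q)^2$. Using Jensen's inequality,
$$
\Gamma=-\tilde c\,E\Big[\frac{2r}{\varepsilon+Q}-\frac{(4+\tilde c)Q}{(\varepsilon+Q)^2}\Big]\le-\frac{\tilde c\,(2r-4-\tilde c)}{\varepsilon+\operatorname{tr}(N^{-1}DVD')+n\kappa'N^{-1}\kappa}. \tag{15}
$$
Thus $\Gamma\le0$ everywhere, and $\Gamma\le-2c_2\omega^2$ on $K$ for some $c_2>0$. By (10), $\hat\beta^g$ is as good as $\hat\beta^{\rm ML}$, and on $K$,
$$
\rho_n^g-\rho_n^{\rm ML}\le-2c_2\omega^2+Cn^{-1/2}\omega\le-c_2\omega^2+C'/n. \tag{16}
$$
The middle expression is at most $-c_2\omega^2$ when $n^{-1/2}+|\kappa|\le c_2/C$. Since $\omega^2\ge1/(2+2n|\kappa|^2)$, this proves the claim for $\lambda=0$.

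Multiplication by $1-\tau$, with $\tau=\lambda/n^2$, changes the bias by $O(n^{-2})$. It turns a mean-squared error $M$ into
$$(1-\tau)^2M-2\tau(1-\tau)\beta b_n+\tau^2\beta^2.$$
Here $M=v/n+O(n^{-2})$ and $b_n=O(n^{-2})$, so the second-order risk changes by $-2\lambda v/n+O(n^{-2})$. Any $\lambda$ with $2\lambda\min_Kv>C'$ absorbs the last term of (16). ∎

The factor $1-\lambda/n^2$ serves only to absorb an $O(n^{-3})$ remainder away from the submodel. The gain of order $n^{-2}$ comes entirely from the first step. Since the squared biases are $O(n^{-4})$, inequality (14) also holds for variances, with a smaller $c_1$.

Note that adding $U_n/n$ to $\hat\beta^{\rm ML}+f(\hat\theta)/n$, for any smooth $f$, produces the same second-order gain. The only new term in (10) is $2E_\theta[f(\hat\theta)U_n]$, which is $O(n^{-1/2}\omega)$ by (11) and (12). Every smooth bias adjustment of maximum likelihood is therefore dominated as well, with its bias changed only by $O(n^{-2})$. These adjustments make up the complete class that Pfanzagl and Wefelmeyer (1978) obtain under regularity.

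### 3.2 Three directions are necessary

**Theorem 3** (The rank criterion). *Let $\kappa(\theta_*)=0$, and let $D(\theta_*)$ have full row rank. The following are equivalent:*

1. *Some nearly unbiased estimator is as good as $\hat\beta^{\rm ML}$ and improves on it over a neighborhood of $\theta_*$ within the submodel $\{\kappa=0\}$.*
2. *$\operatorname{rank}N(\theta_*)\ge3$.*

*In particular, such an improvement at the single point $\theta_*$ is possible if and only if $\operatorname{rank}\Phi(\theta_*)\ge3$. If $\operatorname{rank}\Phi\le2$ throughout $\Theta$, every nearly unbiased estimator that is as good as $\hat\beta^{\rm ML}$ has $\rho_n-\rho_n^{\rm ML}\to0$ uniformly on compact sets.*

*Proof.* If the rank is at least three, choose three linear combinations of the components of $\kappa$ for which $N(\theta_*)$ is nonsingular. Theorem 2, applied to a small closed ball around $\theta_*$, gives statement 1.

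Conversely, suppose that statement 1 holds and $\operatorname{rank}N(\theta_*)\le2$. By the implicit function theorem, every $h\in\ker D$ is the limit of points $h_n$ with $\kappa(\theta_*+h_n/\sqrt n)=0$. Lemma 2 and Theorem 1(a) therefore give a rule $\delta$ and a constant $\eta>0$ such that $\mathcal R(\delta,h)\le\operatorname{tr}(\Phi V)$ everywhere, with a margin of $\eta$ on $\ker D$.

Put $f(Z)=\Phi^{1/2}(\delta(Z)-Z)$ and $e(h)=E_h|f(Z)|^2$. The triangle inequality gives $e(h)\le4\operatorname{tr}(\Phi V)$, and the risk bound reads
$$
e(h)+2E_h[f(Z)'\Phi^{1/2}(Z-h)]\le-\eta\,\mathbf 1\{h\in\ker D\}. \tag{17}
$$
I derive a contradiction by an energy argument in the tradition of Brown (1971).

First, $e$ is bounded away from zero near $\ker D$. Take $h_0\in\ker D$ and $|h-h_0|\le1$. Changing measure from $h_0$ to $h$ and applying the Cauchy–Schwarz inequality gives
$$
\eta\le-2E_{h_0}[f(Z)'\Phi^{1/2}(Z-h_0)]\le C\,e(h)^{1/2}. \tag{18}
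$$
By translation invariance, $C$ does not depend on $h_0$.

Second, let $w$ be smooth with compact support in $\mathbb R^d$. Multiply (17) by $w(h)^2$ and integrate over $h$. The Normal density times $z-h$ equals $V$ times its gradient in $h$, so integration by parts gives
$$
\int w^2e\,dh\le4\int w\,E_h[f(Z)]'\Phi^{1/2}V\nabla w\,dh .
$$
By the Cauchy–Schwarz inequality,
$$
\int w^2e\,dh\le16\int\|V\nabla w\|_\Phi^2\,dh. \tag{19}
$$

Now rotate the components of $\kappa$ so that $N$ is diagonal and only its first $s=\min(r,2)$ diagonal entries can be nonzero. Complete $x=Dh$ to linear coordinates $(x,y)$ on $\mathbb R^d$. Take $w=w_1(x)w_2(y/L)$ with a fixed bump function $w_2$, which is omitted if $r=d$.

Derivatives in $y$ carry a factor $1/L$. Dividing (19) by $L^{d-r}$, letting $L\to\infty$ and using (18) yields
$$
\int_{|x|\le c_3}w_1^2\,dx\le C\int\sum_{l\le s}(\partial_lw_1)^2\,dx ,
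$$
with $0<c_3\le1$ and $C$ independent of $w_1$.

In dimension $s\le2$, there are smooth, compactly supported functions that equal one on the unit ball and have arbitrarily small Dirichlet integral. They are obtained by smoothing a slow linear decay in $|x|$ for $s=1$, or in $\log|x|$ for $s=2$. Multiply such a function by a fixed bump function that equals one on the unit ball in the remaining $r-s$ coordinates. The left side stays fixed and positive while the right side tends to zero, a contradiction.

The statement for a single point is the case $\kappa(\theta)=\theta-\theta_*$, where $N=V\Phi V$.

If the last claim failed, a subsequence would have points $\theta_n\to\theta_*$ with $\rho_n(\theta_n)-\rho_n^{\rm ML}(\theta_n)\le-\eta$. Theorem 1(a), centered at $\theta_n$, would give (17) with $D$ equal to the identity. The same contradiction follows. ∎

Theorem 3 rules out gains of order $n^{-2}$ when the rank is at most two. It does not assert finite-sample admissibility. Indeed, Brown (1990) finds exact improvements with two covariates.

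## 4 Examples and Interpretation

In a full exponential family, $\ddot\ell_\theta$ lies in the span of a constant and the score, so $\Phi=0$. Each of the following examples adds a restriction to such a family and thereby creates curvature.

### 4.1 Randomized treatment

Let $Y=\alpha+\beta T+W'\gamma+U$, where $T\sim\text{Bernoulli}(\pi)$, $W\sim\mathcal N(\mu_W,\Sigma)$ in $\mathbb R^k$, and $U\sim\mathcal N(0,\sigma^2)$ are independent. All parameters are unknown. With $\sigma_T^2=\pi(1-\pi)$, we have $\varphi=(T-\pi)U/\sigma_T^2$ and $v=\sigma^2/\sigma_T^2$.

The derivatives of $\varphi$ in $\alpha$, $\beta$ and $\pi$ are linear combinations of $1$, $T$, $U$ and $TU$. They leave no residual in (1). The derivative in $\gamma$ leaves the residual $-(T-\pi)(W-\mu_W)/\sigma_T^2$. Thus $A_n$ measures covariate imbalance, and $\Phi$ equals $\Sigma/\sigma_T^2$ in the $\gamma$ block and zero elsewhere. Its rank is $k$.

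For $\kappa=\gamma$, we have $DVD'=\sigma^2\Sigma^{-1}$, $N=v\,DVD'$ and $\operatorname{tr}(\Phi V)=kv$. Take $c=k-2$ and let $\varepsilon\to0$ in (15). At $\gamma=0$, the curvature term of the risk then falls from $kv$ to $2v$.

This recovers the gain in Spiess (2017) at order $n^{-2}$, and shows that three controls are necessary for any nearly unbiased estimator to gain at that order. If the mean of $W$ may depend freely on $T$, the model is a full exponential family and no such gain exists.

### 4.2 A known covariate distribution

Let $P(Y=1\mid W)=\Lambda(W'\theta)$, where $\Lambda$ is the logistic function, $W\in\mathbb R^d$ is bounded, and $E[WW']$ is nonsingular. If the distribution of $W$ is unrestricted on a finite support, the joint model is a full exponential family. Maximum likelihood then cannot be improved in the sense of Theorem 3.

If the distribution of $W$ is known, then $\ddot\ell=-\Lambda'(W'\theta)WW'$ is orthogonal to the score. With $u_0=V\nabla\beta$,
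$$
\Phi=\operatorname{Cov}\big(\Lambda'(W'\theta)\,(u_0'W)\,W\big).
$$
Suppose that $u_0'W\ne0$ almost surely. A vector $u$ lies in the null space of $\Phi$ exactly when $\Lambda'(W'\theta)(u_0'W)(u'W)$ is almost surely constant. That constant is linear in $u$ and vanishes only at $u=0$, so $\operatorname{rank}\Phi\ge d-1$.

With four or more coefficients, the bias-corrected estimator of a single coefficient or marginal effect is therefore dominated. This happens even though knowing the covariate distribution leaves $\hat\theta$ unchanged.

### 4.3 Overidentifying restrictions

Consider the distributions with a given finite support that satisfy $E[m(X,\beta)]=0$, where $m$ is smooth in $\beta$ and has $k+1$ components. Suppose that $\Omega=E[mm']$ is nonsingular and $m_1=E[\partial_\beta m]\ne0$. On a small coordinate patch, this model satisfies Assumption 1. Once every support point has been observed, maximum likelihood coincides with empirical likelihood on that patch. This coincidence underlies the efficiency argument of Newey and Smith (2004).

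The mean-zero functions orthogonal to all scores are $u'm$ with $u'm_1=0$. Hence $\operatorname{rank}\Phi\le k$, and no improvement is possible with fewer than three overidentifying restrictions.

For a converse, write $\varphi=-\xi'm$, where $\Omega\xi=vm_1$. Perturb the probabilities to $p(1+\tau f)$, with $f$ orthogonal to $1$ and $m$. This path stays in the model and keeps $\beta$ fixed. Differentiating $\Omega\xi=vm_1$ at $\tau=0$ gives, for $u'm_1=0$,
$$
E[(\partial_\tau\varphi)\,u'm]=-E\big[u'(v\,\partial_\beta m+\varphi\,m)\,f\big].
$$
So $\operatorname{rank}\Phi=k$, provided that no function $u'(v\,\partial_\beta m+\varphi m)$ with $u\ne0$ and $u'm_1=0$ is an affine function of $m$ on the support. For example, when $m=(Y-\beta,W')'$, this holds if the support lies on no quadric.

Under this condition, bias-corrected empirical likelihood is dominated at order $n^{-2}$ exactly when there are at least three overidentifying restrictions.

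## Conclusion

At order $n^{-2}$, nearly unbiased estimation of a single parameter is equivalent to unrestricted estimation of a Normal mean, with loss given by the curvature of the model. Bias-corrected maximum likelihood is always minimax in this problem, and it is admissible exactly when the curvature has rank at most two. Randomization and knowledge of the covariate distribution help because they create curvature.

These results hold for a fixed number of parameters and on compact parameter sets. In the regression example, the gain amounts to $k-2$ additional observations, which suggests a first-order effect when the number of parameters is proportional to $n$. I do not know whether the equivalence extends to that regime.
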